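\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Converse Switching Theory for Q-Learning with Linear Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching analyses bound the error of Q-learning through a joint spectral radius (JSR), which treats the choice of policy as adversarial. This paper proves a converse for tabular Q-learning with an arbitrary linear time-invariant optimizer. The class contains constant step-sizes, momentum, PID updates and Polyak-averaged target tables. Let $h$ be the impulse response of the optimizer. In the worst case over Markov decision processes, the exponential rate of the synchronous sampled algorithm equals the JSR, and both equal the root $\rho$ of $\gamma\sum_j|h_j|\rho^{-j}=1$. The stability threshold is therefore $\gamma\|h\|_1=1$, and it is the same under asynchronous i.i.d.\ observation. For policy evaluation, the peak frequency gain replaces $\|h\|_1$. One negative coefficient in $h$ makes Q-learning diverge on two states and two actions once $\gamma$ is close to one. Finally, every optimizer in the class needs $\Omega((1-\gamma)^{-4}\varepsilon^{-2})$ iterations to settle at accuracy $\varepsilon$, so none is minimax optimal.
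\end{abstract}

\section{Introduction}
Tabular Q-learning~\cite{watkins} converges on every finite discounted Markov decision process (MDP) under standard conditions~\cite{tsitsiklis}. Its worst-case sample complexity is also known. With $H=1/(1-\gamma)$, it needs about $H^4/\varepsilon^2$ samples per state-action pair~\cite{li}, while the minimax rate is $H^3/\varepsilon^2$~\cite{azar,wainwright}. Many variants try to improve the basic update by filtering the Bellman targets, for example with momentum~\cite{goyal}, a PID controller~\cite{pid} or a slowly moving target~\cite{ddpg}. For a fixed policy, their mean dynamics can be settled by computing eigenvalues. The maximum over actions makes the control problem much less transparent.

Switching linear systems (SLSs) offer a way to handle this maximum~\cite{leehe}. Lee~\cite{lee} used a linearization from~\cite{goyal} to write the Q-learning error as an SLS with martingale noise, and obtained finite-time bounds whose exponential rate is given by the joint spectral radius (JSR). The method has since been applied to heavy-ball updates and target networks~\cite{leehb,leehb2,leetarget}, where a JSR below one serves as a certificate. The JSR allows every sequence of policies, whereas the algorithm generates its own. This raises two questions. Is the JSR a property of the algorithm, or only of the proof? And can a better filter make Q-learning substantially faster?

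This paper answers both questions, in the worst case over MDPs, for all linear time-invariant optimizers at once. Such an optimizer sets each table entry to a weighted sum of its past targets, with real weights $h_1,h_2,\dots$ that sum to one.
\begin{enumerate}[(i)]
\item The worst-case exponential rate of the synchronous sampled algorithm equals the worst-case JSR, and it is the root of a scalar equation (Theorem~\ref{thm:rate}).
\item The stability threshold is $\gamma\|h\|_1=1$, under both synchronous and i.i.d.\ observation (Theorem~\ref{thm:threshold}). An optimizer is stable at every discount factor if and only if $h\ge0$. Two states and two actions witness the failure of every other optimizer (Theorem~\ref{thm:two}).
\item No optimizer in the class improves on $H^4/\varepsilon^2$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The main idea is that sampling and maximization together act as the adversary. Random transitions present different actions with different target patterns, and the maximum selects the pattern on which the optimizer overshoots most. Both ingredients are needed. Without the maximum, the threshold is set by the peak frequency gain. Without sampling, an optimizer with a negative weight can converge on every MDP.

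Several earlier ideas enter the analysis. Optimizers are modeled as linear systems in~\cite{lessard}. The $\ell_1$ small-gain condition is classical, and it is necessary when an adversary may choose a time-varying perturbation~\cite{dahleh}. Chazan and Miranker~\cite{chazan} proved a related converse for adversarial update orders. Here the MDP is fixed and the samples are independent, so no such adversary is supplied. Goyal and Grand-Cl\'ement~\cite{goyal} ruled out worst-case acceleration with exact Bellman backups, using a chain MDP. Maximization bias was identified in~\cite{thrun}. Li et al.~\cite{li} turned it into the $H^4$ lower bound for the unfiltered update, building on an instance from~\cite{azar}. Our two-state MDP is a version of that instance.

The scope of the results is as follows. The optimizer has constant coefficients and receives one target per sample. Step-size schedules, Adam and variance reduction are therefore not covered. Exactness of the JSR concerns the supremum over MDPs, and the MDPs that approach it have very many actions. Divergence refers to the expected error, which is the criterion of~\cite{lee}. We prove an almost sure version under one additional condition on $h$.

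\section{Preliminaries}
\subsection{Notation}
Sequences vanish at negative indices, and $*$ denotes convolution. For a sequence $a$, we write $\|a\|_p$ for its $\ell_p$ norm and $\hat a(z):=\sum_j a_jz^j$. We put $x^\pm:=\max\{\pm x,0\}$. On vectors and matrices, $\|\cdot\|$ is the maximum norm and its induced norm. The spectral radius of a matrix $G$ is $\rho(G)$.

\subsection{Switching linear system (SLS)}
A finite family $\calM$ of square matrices generates the SLS $x_{k+1}=M_kx_k$ with arbitrary $M_k\in\calM$. Its JSR~\cite{jungers} is
\[
\rho(\calM):=\lim_{k\to\infty}\ \max_{M_1,\dots,M_k\in\calM}\|M_k\cdots M_1\|^{1/k}.
\]

\subsection{Discounted Markov decision processes and Bellman operator}
All MDPs are finite, and action sets may depend on the state. The set of state-action pairs is $\calX$, the transition matrix is $P$, and the discount factor is $\gamma\in(0,1)$. Rewards satisfy $|r(x,s')|\le R_{\max}$ and have mean vector $R$. Let $V_Q(s):=\max_aQ(s,a)$ and $F(Q):=R+\gamma PV_Q$. The map $F$ is a $\gamma$-contraction with fixed point $Q^*$. For a stochastic policy $\mu$, let $(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a)$.

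\subsection{Q-learning setting}
When a pair $x$ is updated at iteration $k$, it draws a fresh successor $s'\sim P(\cdot\mid x)$ and receives the target
\[
Y_k(x):=r(x,s')+\gamma V_{Q_k}(s').
\]
Under \emph{synchronous observation}, every pair is updated at every iteration, with independent successors. We then put $d\equiv1$. Under \emph{i.i.d.\ observation}, one pair is drawn at each iteration from a distribution $d>0$. In both models, $D:=\operatorname{diag}(d)$, the table $Q_0$ is deterministic, and $\calF_k$ is the history before iteration $k$.

\begin{definition}
A \emph{linear optimizer} is a minimal real state-space system $(G,b,c)$ with $\rho(G)<1$ whose impulse response $h_j:=c^\top G^{j-1}b$, $j\ge1$, satisfies $\sum_jh_j=1$. Each pair stores a vector $\xi_k(x)$, and $Q_k(x):=c^\top\xi_k(x)$. An update of $x$ sets
\[
\xi_{k+1}(x)=G\xi_k(x)+bY_k(x),
\]
and the vectors of pairs that are not updated stay fixed. Initially $\xi_0(x)=Q_0(x)\bar\xi$, where $\bar\xi:=(I-G)^{-1}b$.
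\end{definition}

The two requirements only say that the optimizer converges to its target when the target is constant. After receiving the targets $Y^{(0)},\dots,Y^{(n-1)}$, the entry of $x$ equals
\begin{equation}\label{eq:conv}
\Big(\sum_{j>n}h_j\Big)Q_0(x)+\sum_{j=1}^nh_jY^{(n-j)}.
\end{equation}
Plain Q-learning is $(G,b,c)=(1-\alpha,\alpha,1)$. Stable heavy-ball, Nesterov and PID updates have higher order. If there is a Polyak-averaged target table, $Q_k$ denotes that table. The peak frequency gain is $\|\hat h\|_\infty:=\max_{|z|\le1}|\hat h(z)|$, and $1\le\|\hat h\|_\infty\le\|h\|_1$.

We say that the algorithm \emph{diverges} if
\[
\limsup_{k\to\infty}\big(\E\|Q_k-Q^*\|\big)^{1/k}>1.
\]

\section{SLS representation of Q-learning with a linear optimizer}
The linearization in~\cite{goyal,lee} provides an $\calF_k$-measurable stochastic policy $\mu_k$ with $F(Q_k)-Q^*=\gamma P\Pi^{\mu_k}(Q_k-Q^*)$. Since $G\bar\xi+b=\bar\xi$ and $c^\top\bar\xi=1$, the error $\tilde\xi_k:=\xi_k-\bar\xi\otimes Q^*$ satisfies $\E[\tilde\xi_{k+1}\mid\calF_k]=M_{\mu_k}\tilde\xi_k$, where
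\[
M_\mu:=I\otimes(I-D)+G\otimes D+\gamma(bc^\top)\otimes(DP\Pi^\mu).
\]
Let $\calM_h$ consist of the matrices $M_\pi$ for deterministic policies $\pi$. For plain Q-learning, this is the switching family of~\cite{lee}.

The following number will turn out to be the worst-case rate. Put
\[
\Lambda(z):=\gamma\sum_{j\ge1}|h_j|z^j.
\]

\begin{lemma}\label{lem:root}
There is a unique $\rho_h>\rho(G)$ with $\Lambda(1/\rho_h)=1$. The numbers $\rho_h-1$ and $\gamma\|h\|_1-1$ have the same sign.
\end{lemma}
\begin{proof}
On $[0,1/\rho(G))$, the function $\Lambda$ is continuous and strictly increasing, and $\Lambda(0)=0$. If $\rho(G)=0$, it is a nonzero polynomial. Otherwise, minimality gives a pole of $\hat h$ of modulus $1/\rho(G)$. In both cases $\Lambda$ is unbounded on this interval. Finally, $\Lambda(1)=\gamma\|h\|_1$.
\end{proof}

For plain Q-learning with $\alpha\le1$, we get $\rho_h=1-\alpha(1-\gamma)$. The upper bounds in terms of $\rho_h$ are small-gain estimates.

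\begin{proposition}\label{prop:upper}
There is a constant $C$, depending only on the optimizer and $\gamma$, such that the following statements hold on every MDP.
\begin{enumerate}[(i)]
\item Under synchronous observation, $\rho(\calM_h)\le\rho_h$. If the rewards vanish, then $\|Q_k\|\le C\rho_h^k\|Q_0\|$ on every sample path.
\item If $\gamma\|h\|_1<1$, then for every update order and all successors,
\[
\|Q_k\|\le B:=\frac{\|h\|_1(\|Q_0\|+R_{\max})}{1-\gamma\|h\|_1}.
\]
\item If $\gamma\|h\|_1<1$, then under synchronous observation,
\[
\E\|Q_k-Q^*\|\le C\rho_h^k\|Q_0-Q^*\|+\frac{B\|h\|_2\sqrt{2\log(2|\calX|)}}{1-\gamma\|h\|_1}.
\]
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:upper}. Part (ii) includes Markovian trajectories with any behavior policy.

\section{Exact worst-case rate and stability threshold}
Our main theorem shows that the sampled algorithm approaches the rate $\rho_h$. With zero rewards, we have $Q^*=0$ and there is no noise floor, so the statement is meaningful for both decay and growth.

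\begin{theorem}\label{thm:rate}
Fix a linear optimizer and $\gamma\in(0,1)$, and assume synchronous observation.
\begin{enumerate}[(i)]
\item For each $\rho\in(0,\rho_h)$, there is an integer $W$ with the following property. For every $\delta\in(0,1)$, some zero-reward MDP and some $Q_0$ with $\|Q_0\|=1$ satisfy
\[
\Prob\Big(\max_{k-W<t\le k}\rho^{-t}\|Q_t\|\ge\frac1W\Big)\ge(1-\delta)^k,\qquad k\ge W.
\]
\item For every $p>0$,
\[
\sup_{\text{zero-reward MDPs},\,Q_0}\ \limsup_{k\to\infty}\big(\E\|Q_k-Q^*\|^p\big)^{1/(pk)}
=\sup_{\text{MDPs}}\rho(\calM_h)=\rho_h.
\]
\item Suppose that $\gamma|\hat h(y)|>1$ for some real $y\in(0,1/\rho(G))$. Then for each $\rho<\rho_h$, some zero-reward MDP and some $Q_0$ satisfy $\limsup_k\|Q_k\|^{1/k}\ge\rho$ almost surely.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:rate}. Since $W$ does not depend on $\delta$, the lower bound in (i) can be made to hold with probability close to one over any prescribed time span. The condition in (iii) holds if $h$ has finite support, or if $\rho(G)$ is a positive eigenvalue of $G$. It also holds for all $\gamma$ close to one when $\sum_jjh_j\ne0$.

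Random asynchronous timing smooths the conditional-mean dynamics. The next result shows that it does not move the stability threshold.

\begin{theorem}\label{thm:threshold}
Fix a linear optimizer and $\gamma\in(0,1)$. If $\gamma\|h\|_1<1$, the iterates are bounded on every MDP. If $\gamma\|h\|_1>1$, the algorithm diverges on some MDP under synchronous observation. It then also diverges for some MDP and some $d>0$ under i.i.d.\ observation.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:threshold}. We leave boundedness undecided in the boundary case $\gamma\|h\|_1=1$.

Since $\sum_jh_j=1$, we have $\|h\|_1=1$ exactly when $h\ge0$. Hence \emph{an optimizer keeps the expected error bounded on every MDP at every discount factor if and only if its impulse response is nonnegative}. This conclusion does not require large MDPs.

Let $\mathsf M(\lambda)$ have the states $1$ and $\bot$, each with two actions. State $\bot$ is absorbing and pays nothing. At state $1$, both actions pay $1$, move to $\bot$ with probability $\lambda$, and otherwise stay.

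\begin{theorem}\label{thm:two}
Suppose that some $h_j$ is negative. Choose $n$ and $\nu\in(0,1]$ with $\sum_{j\le n}|h_j|\ge1+\nu$. If
\[
\gamma\Big(1+\frac{\nu^2}{24n}\Big)>1,
\]
then the synchronous algorithm started from $Q_0=0$ diverges on $\mathsf M(\nu/(12n))$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:two}.

Theorem~\ref{thm:two} also shows that the JSR of a single instance does not certify the sampled algorithm. On $\mathsf M(\lambda)$, pass to sums and differences of the two optimizer states at each state. All modes become block triangular, with diagonal blocks among $G$, $G+\gamma(1-\lambda)bc^\top$ and $G+\gamma bc^\top$ that do not depend on the policy. These blocks are stable when $\gamma\|\hat h\|_\infty<1$. Thus $\rho(\calM_h)<1$ is compatible with divergence. There is no conflict with~\cite{lee}, where the optimizer has $h\ge0$ and the noise is bounded.

The next proposition removes first the maximum and then the sampling.

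\begin{proposition}\label{prop:both}
\begin{enumerate}[(i)]
\item Consider MDPs with one action per state. If $\gamma\|\hat h\|_\infty<1$, then $\sup_k\E\|Q_k\|^2<\infty$ on all of them, under both observation models. If $\gamma\|\hat h\|_\infty>1$, the synchronous algorithm diverges on a deterministic cycle.
\item Let $(h_1,\dots,h_7)=\frac15(1,1,1,-1,1,1,1)$ and $h_j=0$ for $j>7$. With the exact synchronous targets $Y_k=F(Q_k)$, the iterates converge to $Q^*$ on every MDP and for every $\gamma<1$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:both}. Together, the two parts imply that the optimizer in (ii) has $\|\hat h\|_\infty=1$. It is therefore stable for exact control and for sampled evaluation at every discount factor. Nevertheless, for each $\gamma>5/7$, Theorem~\ref{thm:rate}(iii) gives an MDP on which sampled control grows exponentially with probability one.

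\section{Finite-time lower bound for every linear optimizer}
One could give up stability on very large MDPs and tune a signed filter to the problem size. The following theorem shows that this cannot remove the extra horizon factor. It places no restriction on the order of the optimizer, the signs of $h$, or $\|h\|_1$.

\begin{theorem}\label{thm:lower}
Let $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and $0<\varepsilon\le H/1000$. Run any linear optimizer, possibly depending on $\gamma$ and $\varepsilon$, under synchronous observation from $Q_0=0$. Suppose that
\[
\E\|Q_k-Q^*\|\le\varepsilon\qquad\text{for all }k\ge K
\]
on every MDP with two actions, at most $H+1$ states, and rewards in $[0,1]$. Then
\[
K\ge\frac{H^4}{(1200\,\varepsilon)^2}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. Small maximization bias forces $|h|$ to have little mass on every window of about $H^3/\varepsilon^2$ lags. A reward then needs that many iterations to travel across one transition, and it has to travel across about $H$ of them. For $\varepsilon\le1$, plain Q-learning with a constant step-size matches this bound up to logarithmic factors~\cite[Theorem~2]{li}.

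\section{Illustration}
Heavy-ball Q-learning updates an entry by
\[
Q^{(n+1)}=Q^{(n)}+\alpha(Y^{(n)}-Q^{(n)})+\beta(Q^{(n)}-Q^{(n-1)}),
\]
with $0\le\beta<1$ and $0<\alpha<2(1+\beta)$. Here
\[
\hat h(z)=\frac{\alpha z}{1-(1+\beta-\alpha)z+\beta z^2}.
\]
The impulse response is nonnegative exactly when $1+\beta-\alpha\ge2\sqrt\beta$. On the unit circle, with $u=1-\operatorname{Re}z\in[0,2]$, the squared modulus of the denominator is
\[
\alpha^2+2u\big[(1-\beta)^2-\alpha(1+\beta)\big]+4\beta u^2.
\]
Therefore, the synchronous algorithm has bounded expected error on all instances and at all discount factors if and only if
\[
\alpha\le(1-\sqrt\beta)^2\quad\text{for control},\qquad
\alpha\le\frac{(1-\beta)^2}{1+\beta}\quad\text{for policy evaluation}.
\]
For $\beta=0.9$, these limits are about $0.00263$ and $0.00526$. For $\alpha=\beta=1/2$, we have $(h_1,\dots,h_4)=(\frac12,\frac12,\frac14,0)$ and $h_{j+4}=-h_j/4$. The critical discount factor is then $3/5$ for control and $1/\sqrt2$ for evaluation.

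The threshold also gives target networks a stabilizing role in the tabular case. Polyak averaging at rate $\tau$ replaces $h$ by $h*a$, where $a_j=\tau(1-\tau)^j$ for $j\ge0$. Shifting $a$ by one lag moves it by $2\tau$ in $\ell_1$, so $\|h*a\|_1\le1+2\tau\sum_jj|h_j|$. Hence any
\[
0<\tau<\min\Big\{1,\frac{1-\gamma}{2\gamma\sum_jj|h_j|}\Big\}
\]
stabilizes the given optimizer on every MDP with discount factor $\gamma$.

\section{Conclusion}
In the worst case over MDPs, arbitrary switching describes synchronous sampled Q-learning exactly. The rate and the stability threshold can both be read from the absolute impulse response of the optimizer. Neither policy evaluation nor exact value iteration predicts this threshold in general. Within the same class, the plain update already has the best sample complexity up to logarithmic factors. Whether the lower bound extends to signed, time-varying coefficients remains open.

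\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Fix $\theta$ with $\rho(G)<\theta<\rho_h$. Both $\|G^k\|$ and $\sum_{j>k}|h_j|$ are $O(\theta^k)$. For every nonnegative sequence $(x_k)$,
\begin{equation}\label{eq:compare}
x_k\le A\theta^k+\gamma(|h|*x)_k\ \text{ for all }k
\quad\Longrightarrow\quad
x_k\le\frac{A\rho_h^k}{1-\theta/\rho_h}\ \text{ for all }k.
\end{equation}
Indeed, $\Lambda(1/\rho_h)=1$ shows that $\rho_h^{-k}x_k$ exceeds the maximum of its earlier values by at most $A(\theta/\rho_h)^k$.

(i) Along any trajectory of the SLS, the output norm $x_k=\|(c^\top\otimes I)\tilde\xi_k\|$ satisfies the hypothesis of~\eqref{eq:compare} with $A=O(\|\tilde\xi_0\|)$, because $\|P\Pi^\pi\|=1$. Thus the input to each copy of $G$ is $O(\rho_h^k\|\tilde\xi_0\|)$. Since $\theta<\rho_h$, so is its state. This proves the JSR bound. With zero rewards, \eqref{eq:conv} shows that~\eqref{eq:compare} also applies to $x_k=\|Q_k\|$.

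(ii) If all earlier tables have norm at most $B$, then~\eqref{eq:conv} is at most $\|h\|_1(\|Q_0\|+R_{\max}+\gamma B)=B$ in absolute value. The claim follows by induction. This identity also shows that all targets lie in $[-B,B]$.

(iii) Put $w_k:=Y_k-F(Q_k)$. By the conditional Hoeffding lemma, each coordinate of $(h*w)_k$ is sub-Gaussian with variance proxy $B^2\|h\|_2^2$. Hence
\[
\E\|(h*w)_k\|\le\omega:=B\|h\|_2\sqrt{2\log(2|\calX|)}.
\]
By~\eqref{eq:conv}, the sequence $x_k=\E\|Q_k-Q^*\|$ satisfies $x_k\le O(\theta^k)x_0+\gamma(|h|*x)_k+\omega$. Now apply~\eqref{eq:compare} to $\big(x_k-\omega/(1-\gamma\|h\|_1)\big)^+$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Increasing $\rho$ strengthens the claims, so assume $\rho(G)<\rho<\rho_h$. Put $z:=1/\rho$. Then $1<\Lambda(z)<\infty$.

\emph{Step 1: two kernels.}
Choose an even $L$ with $\Lambda(z)^L>8$. For a tuple $\mathbf j=(j_1,\dots,j_L)$ of positive integers, write $|\mathbf j|:=\sum_ij_i$ and $h_{\mathbf j}:=\prod_ih_{j_i}$. For an integer $n$, let $[n]:=\{1,\dots,n\}$ and define
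\[
g_t:=\gamma^L\sum_{|\mathbf j|=t,\ \mathbf j\in[n]^L}h_{\mathbf j}^+,
\qquad
u_t:=\gamma^L\sum_{|\mathbf j|=t,\ \mathbf j\notin[n]^L}|h_{\mathbf j}|.
\]
With $\Lambda_n(z):=\gamma\sum_{j\le n}|h_j|z^j$, we have
\[
\hat g(z)=\frac12\Lambda_n(z)^L+\frac12\Big(\gamma\sum_{j\le n}h_jz^j\Big)^L\ge\frac12\Lambda_n(z)^L,
\qquad
\hat u(z)=\Lambda(z)^L-\Lambda_n(z)^L.
\]
Fix $n$ so large that $\hat g(z)\ge4$ and $\hat u(z)\le1$. The kernel $g$ is supported on $[1,W]$, where $W:=nL$.

\emph{Step 2: the MDP.}
There is a hub state and an absorbing state $\bot$. Two hub actions, called null and seed, lead to $\bot$. Every other hub action is the root of its own copy of the following tree.

The nodes are the words over $[n]$ of length less than $L$. The empty word is the root, and every other node is a state with one action. A node of length less than $L-1$ moves to a uniformly random child. A node of length $L-1$ moves to the hub or to $\bot$ with equal probabilities.

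We use $W$ groups of $m$ trees each, with $m$ chosen below. All rewards vanish. The initial table equals $1$ at the seed action and $0$ elsewhere. The entries of $\bot$ and of the null action remain zero. Therefore the hub value $V_k$ satisfies $V_k\ge0$ and $V_0=1$.

Applying~\eqref{eq:conv} $L$ times expresses the entry of a root at time $k$ as
\begin{equation}\label{eq:unroll}
\gamma^L\sum_{|\mathbf j|\le k}h_{\mathbf j}\,\chi_{\mathbf j}\,V_{k-|\mathbf j|}.
\end{equation}
To define $\chi_{\mathbf j}$, follow the successor sampled by the root at time $k-j_1$, then the successor sampled by that node at time $k-j_1-j_2$, and so on. Set $\chi_{\mathbf j}=1$ if this path ends at the hub, and $\chi_{\mathbf j}=0$ otherwise.

Call a tree \emph{aligned at time $k$} if the following holds for each node $(j_1,\dots,j_i)$ and each $j\in[n]$ with $t:=k-j_1-\dots-j_i-j\ge0$.
\begin{itemize}
\item If $i<L-1$, its successor at time $t$ is the child $(j_1,\dots,j_i,j)$.
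\item If $i=L-1$, its successor at time $t$ is the hub exactly when $h_{j_1}\cdots h_{j_i}h_j>0$.
\end{itemize}
These conditions prescribe a bounded number of distinct samples, all drawn during $[k-W,k-1]$. Alignment thus has probability at least some $p_0>0$ that depends only on $n$ and $L$.

Let $E_k$ be the event that some tree in group $k\bmod W$ is aligned at time $k$. Different events $E_k$ use disjoint sets of samples, so they are independent. Choose $m$ with $(1-p_0)^m\le\delta$. Then $\Prob(E_k)\ge1-\delta$.

In an aligned tree, $h_{\mathbf j}\chi_{\mathbf j}=h_{\mathbf j}^+$ for the terms of~\eqref{eq:unroll} with $\mathbf j\in[n]^L$. Since $V\ge0$, we obtain
\begin{equation}\label{eq:renew}
V_k\ge(g*V)_k-(u*V)_k\qquad\text{on }E_k.
\end{equation}

\emph{Step 3: proof of (i).}
The sums $S_k:=\sum_{t\le k}z^tV_t$ are nondecreasing, and $S_0=1$. On $E_1\cap\dots\cap E_k$, multiply~\eqref{eq:renew} at time $t$ by $z^t$ and sum over $t\le k$. This gives
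\[
S_k\ge\hat g(z)S_{k-W}-\hat u(z)S_k\ge4S_{k-W}-S_k.
\]
For $k\ge W$, it follows that $S_k-S_{k-W}\ge S_{k-W}\ge1$. One of the last $W$ terms is therefore at least $1/W$, which proves (i).

\emph{Step 4: proof of (ii).}
Both upper bounds are in Proposition~\ref{prop:upper}. By (i),
\[
\sum_{k-W<t\le k}\rho^{-pt}\,\E\|Q_t\|^p\ge W^{-p}(1-\delta)^k.
\]
The moment rate is thus at least $\rho(1-\delta)^{1/p}$, which can be made arbitrarily close to $\rho_h$.

For the JSR, let $\calX$ be the set of pairs in Step 2. On any sample path, $Y_k(x)=\gamma Q_k(\pi_k(x))$, where $\pi_k(x)\in\calX$ is a greedy pair at the sampled successor. Form a second MDP with state set $\calX$ and action set $\calX$, in which action $x$ always leads to state $x$. Each $\pi_k$ is a deterministic policy of this MDP. The vectors $\xi'_k(s,x):=\xi_k(x)$ satisfy $\xi'_{k+1}=M_{\pi_k}\xi'_k$. So every sample path of the first MDP is a trajectory of the SLS of the second, from one fixed initial vector. By (i), the JSR of that SLS is at least $\rho$.

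\emph{Step 5: proof of (iii).}
Since $\Lambda(y)>1$, we have $y>1/\rho_h$, and we may assume $z\le y$. As $\rho$ can be taken arbitrarily close to $\rho_h$, it suffices to obtain an almost sure rate arbitrarily close to $\rho$.

Add one hub action that returns to the hub deterministically through one new single-action state. Both new pairs have zero reward and zero initial entry. Step 2 is unaffected, and now $V\ge f*V$ on every sample path, where $f:=\gamma^2h*h$ and $\hat f(y)>1$.

Put $\Sigma_k:=\sum_{t\le k}y^tV_t$. Summing $V\ge f*V$ gives $\Sigma_k\ge\sum_jf_jy^j\Sigma_{k-j}$, and hence
\[
(\hat f(y)-1)\Sigma_k\le\sum_j|f_j|y^j(\Sigma_k-\Sigma_{k-j}).
\]
Choose $T$ with $\sum_{j>T}|f_j|y^j\le(\hat f(y)-1)/2$. Then
\begin{equation}\label{eq:alive}
\Sigma_k-\Sigma_{k-T}\ge\kappa\Sigma_k\quad\text{for all }k,
\qquad
\kappa:=\frac{\hat f(y)-1}{2\sum_j|f_j|y^j}.
\end{equation}
The constants $T$ and $\kappa$ do not depend on the trees. Put $\kappa':=(z/y)^T\kappa$, and in Step 1 take $n$ so large that also $\hat u(y)\le\kappa'$.

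Let $N_k:=y^{-k}\Sigma_k$ and $\ell\ge T+W$. We always have $N_{k+\ell}\ge y^{-\ell}N_k$. Suppose now that $E_t$ holds for all $t\in(k,k+\ell]$, and put $S'_l:=\sum_{k<t\le l}z^{t-k}V_t$. By~\eqref{eq:alive} at time $k+T$, we have $S'_{k+T}\ge\kappa'N_k$.

Sum~\eqref{eq:renew} over $t\in(k,k+\ell]$ with weights $z^{t-k}$. Since $z\le y$, the values $V_s$ with $s\le k$ contribute at most $\hat u(y)N_k$ to the negative term. Hence
\[
2S'_{k+\ell}\ge4S'_{k+\ell-W}-\kappa'N_k\ge3S'_{k+\ell-W}.
\]
It follows that $S'_{k+\ell}-S'_{k+\ell-W}\ge\kappa'N_k/2$, and therefore
\[
N_{k+\ell}\ge(z/y)^Wz^{-\ell}\big(S'_{k+\ell}-S'_{k+\ell-W}\big)\ge c_0\rho^\ell N_k,
\qquad c_0:=\tfrac12(z/y)^W\kappa'.
\]

Partition time into blocks of length $\ell$. The blocks contain a failed event $E_t$ independently, each with probability at most $\ell\delta$. By the strong law of large numbers, almost surely,
\[
\liminf_{i\to\infty}\frac{\log N_{i\ell}}{i\ell}\ge\log\rho+\frac{\log c_0}{\ell}-\ell\delta\log(y/z).
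\]
Taking $\ell$ large and then $\delta$ small brings the right side arbitrarily close to $\log\rho$. Finally, \eqref{eq:alive} gives $\kappa N_k\le\sum_{k-T<t\le k}y^{t-k}V_t$. The same lower bound thus holds for $\limsup_kk^{-1}\log V_k$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Boundedness is Proposition~\ref{prop:upper}(ii). Synchronous divergence follows from Theorem~\ref{thm:rate}(ii) and Lemma~\ref{lem:root}. It remains to treat i.i.d.\ observation when $\gamma\|h\|_1>1$.

\emph{Step 1: the MDP.}
Choose $L$ with $(\gamma\|h\|_1)^L>8/\gamma$. There is an absorbing state $\bot$, a hub, and a relay state whose only action pays $1$ and leads to the hub. All other rewards vanish, and $Q_0=0$. The hub has a null action leading to $\bot$, so its value is always nonnegative.

The hub also has one action for each of $m$ ladders. A ladder consists of single-action states $i^+,i^-$ for $1\le i<L$, together with its hub action, denoted by $L^+$. Let $0^+$ be the relay and $0^-:=\bot$. Each pair on level $i\ge1$ moves to $(i-1)^+$ or $(i-1)^-$ with equal probabilities. The distribution $d$ gives mass $\delta$ to the relay and is uniform on all other pairs.

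\emph{Step 2: amplification of a constant input.}
Suppose that the relay entry is held at $1$ and the ladders start from zero. Entries on level $i$ are then bounded by $(\gamma\|h\|_1)^i$.

Call a ladder \emph{aligned} if its last $(2L-1)n$ updates had the following form. The pairs $1^+,1^-,2^+,2^-,\dots,L^+$ were updated in this order, $n$ times each. The $j$th most recent update of $i^\pm$ sampled $(i-1)^\pm$ if $h_j\ge0$, and $(i-1)^\mp$ otherwise.

The entries $v_i^\pm$ of an aligned ladder satisfy $(v_0^+,v_0^-)=(1,0)$ and
\[
v_i^\pm=\gamma\big(\|h^+\|_1v_{i-1}^\pm-\|h^-\|_1v_{i-1}^\mp\big)+O\Big(\sum_{j>n}|h_j|\Big),
\]
uniformly over the earlier history. Without the error term, the solution is $\frac12\big(\gamma^i\pm(\gamma\|h\|_1)^i\big)$. We can therefore fix $n$ so that alignment implies $v_L^+\ge4/\gamma$.

Condition on which ladder is updated at each iteration. If every ladder has received at least $(2L-1)n$ updates, the ladders are aligned independently, each with probability $(4L-2)^{-(2L-1)n}$. Fix $m$ so that at least one is then aligned with probability at least $3/4$.

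\emph{Step 3: closing the loop.}
The relay updates divide time into periods $i=0,1,\dots$. Let $X_i$ be the relay entry during period $i$, and let $U_i\ge0$ be the hub value at its end. Then
\begin{equation}\label{eq:relay}
X_i=\sum_{j=1}^ih_j(1+\gamma U_{i-j}).
\end{equation}
Let $\Xi_i$ collect the optimizer states of all ladder pairs at the start of period $i$. No ladder pair moves to the hub, so their dynamics are linear:
\begin{equation}\label{eq:ladder}
\Xi_{i+1}=\Phi_i\Xi_i+X_i\Psi_i,\qquad\Xi_0=0.
\end{equation}
The pairs $(\Phi_i,\Psi_i)$ depend only on the length of period $i$ and its samples. They are i.i.d.\ and independent of $(\Xi_i,X_i)$.

Each ladder is a finite cascade of stable systems. Induction over the levels gives $\|\Phi_i\|,\|\Psi_i\|\le C_1$ for a constant $C_1$ independent of $\delta$. The same induction shows that the zero-input response tends to zero when every pair is updated infinitely often. By bounded convergence, $\phi:=\E\|\Phi_i\|\to0$ as $\delta\to0$.

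Let $Z_i\ge0$ be the hub value associated with the ladder state $\Psi_i$. For small $\delta$, every ladder receives at least $(2L-1)n$ updates in a period with probability at least $2/3$. Step 2 then gives $\E Z_i\ge2/\gamma$. Evaluating the action that attains $Z_i$ shows that $U_i\ge X_iZ_i-\|c\|_1\|\Phi_i\|\|\Xi_i\|$, whatever the sign of $X_i$. Thus
\begin{equation}\label{eq:gain}
\E U_i\ge\E Z_0\,\E X_i-\phi\|c\|_1\E\|\Xi_i\|.
\end{equation}

Choose $z\in(0,1)$ with $\hat h(z)\ge3/4$. Suppose that $S:=\sum_iz^i(1+\gamma\E U_i)$ is finite. For $\phi\le1/2$, equations \eqref{eq:relay} and~\eqref{eq:ladder} give
\[
\sum_iz^i\E X_i=\hat h(z)S,\qquad
\sum_iz^i\E|X_i|\le\|h\|_1S,\qquad
\sum_iz^i\E\|\Xi_i\|\le2C_1\|h\|_1S.
\]
Summing~\eqref{eq:gain} yields
\[
S\ge\big(\tfrac32-2\phi C_1\|c\|_1\|h\|_1\big)S.
\]
For small $\delta$ this is impossible. Fix such a $\delta$. Then $\limsup_i(\E U_i)^{1/i}\ge1/z>1$.

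\emph{Step 4: return to the iteration count.}
By~\eqref{eq:relay} and~\eqref{eq:ladder}, there is $C_2>1$ such that $U_i\le C_2^{i+1}$ on every sample path. The time $T_i$ at which period $i$ ends is bounded by a sum of $i+1$ independent geometric variables. A Chernoff bound gives $C_3$ with $\Prob(T_i>C_3(i+1))\le C_2^{-i-1}$. Hence
\[
\E U_i\le1+\sum_{k\le C_3(i+1)}\E\|Q_k\|.
\]
The left side grows exponentially along a subsequence, so the algorithm diverges. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
We first record two facts about $\mathsf M(\lambda)$ that are also used in Appendix~\ref{app:lower}. The entries of $\bot$ remain zero. Write $V_k:=V_{Q_k}(1)$. Action $a$ at state $1$ receives the target $1+\gamma\chi_k(a)V_k$, where the $\chi_k(a)$ are independent Bernoulli variables with mean $1-\lambda$.

The variables $\eta_k:=\chi_k(1)-\chi_k(2)$ are symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability $q:=2\lambda(1-\lambda)$. The two entries at state $1$ differ by $\gamma\Delta_k$, where
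\[
\Delta_k:=\sum_{j=1}^kh_j\eta_{k-j}V_{k-j}.
\]
The maximum of two numbers is their average plus half their distance. This gives the first fact:
\begin{equation}\label{eq:mean}
\E V_k=\sum_{j=1}^kh_j\big(1+\gamma(1-\lambda)\E V_{k-j}\big)+\frac\gamma2\E|\Delta_k|.
\end{equation}
For fixed $k$, the partial sums $J_t:=\sum_{i<t}h_{k-i}\eta_iV_i$, $0\le t\le k$, form a martingale with $J_k=\Delta_k$. This gives the second fact:
\begin{equation}\label{eq:mart}
\E|J_t|\le\E|\Delta_k|,\qquad0\le t\le k.
\end{equation}

Since $\frac12(|x+y|+|x-y|)=|x|+(|y|-|x|)^+$, we have
\[
\E|J_{t+1}|-\E|J_t|=q\,\E\big(|h_{k-t}V_t|-|J_t|\big)^+
\ge q\big(|h_{k-t}|\,\E|V_t|-\E|\Delta_k|\big).
\]
Summing over the last $\min\{n,k\}$ increments yields
\begin{equation}\label{eq:sparse}
\E|\Delta_k|\ge\frac q{1+nq}\sum_{j\le n}|h_j|\,\E|V_{k-j}|.
\end{equation}

Now let $\lambda=\nu/(12n)$ and $\kappa(z):=\frac{\gamma q}{2(1+nq)}\sum_{j\le n}|h_j|z^j$. We have $q/(2(1+nq))\ge\lambda(1-3n\lambda)$, so
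\[
\gamma(1-\lambda)+\kappa(1)\ge\gamma(1+\lambda\nu-6n\lambda^2)=\gamma\Big(1+\frac{\nu^2}{24n}\Big)>1.
\]
By continuity, there is $z\in(0,1)$ with $\hat h(z)>0$ and $0<1-\gamma(1-\lambda)\hat h(z)\le\kappa(z)$.

Suppose that $S:=\sum_kz^k\E|V_k|$ is finite. Then~\eqref{eq:mean} and~\eqref{eq:sparse} imply
\[
\kappa(z)S\ge\big(1-\gamma(1-\lambda)\hat h(z)\big)\sum_kz^k\E V_k\ge\frac{\hat h(z)}{1-z}+\kappa(z)S,
\]
a contradiction. Therefore $\limsup_k(\E|V_k|)^{1/k}\ge1/z>1$. \qed

\section{Proof of Proposition~\ref{prop:both}}\label{app:both}
(i) Suppose that $\gamma\|\hat h\|_\infty<1$. Choose $g>\|\hat h\|_\infty$ and $\theta>1$ with $\theta g\gamma\le1$. We use the discrete-time bounded real lemma~\cite{gahinet}. It states that, when $\rho(G)<1$ and $\|\hat h\|_\infty<g$, there are a positive definite quadratic form $\sigma$ and $\kappa\in(0,1)$ such that
\[
\sigma(G\xi+by)-\sigma(\xi)\le-\kappa\sigma(\xi)-(c^\top\xi)^2+g^2y^2\qquad\text{for all }\xi,y.
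\]
The positive vector $v^\top:=\sum_{i\ge0}\theta^{-i}\mathbf1^\top P^i$ satisfies $v^\top P\le\theta v^\top$. Put $e_k:=Q_k-Q^*$. When state $s$ is updated, the input $y=Y_k(s)-Q^*(s)$ to $\tilde\xi_k(s)$ is $\gamma e_k(s')$ plus a bounded term. Thus $y^2\le\theta\gamma^2e_k(s')^2+C$ for a constant $C$.

Let $\mathcal L_k:=\sum_sv(s)\sigma(\tilde\xi_k(s))/d(s)$. With squares taken entrywise,
\[
\E[\mathcal L_{k+1}\mid\calF_k]-\mathcal L_k
\le-\kappa\sum_sv(s)\sigma(\tilde\xi_k(s))-v^\top e_k^2+g^2\theta\gamma^2v^\top Pe_k^2+C'
\le-\kappa(\min_sd(s))\mathcal L_k+C'.
\]
Hence $\E\mathcal L_k$ is bounded.

Suppose instead that $\gamma\|\hat h\|_\infty>1$. The image of the open unit disc under $\gamma\hat h$ is open and connected. It contains $0$ and a point of modulus greater than one, so it contains an arc of the unit circle. Hence $(\gamma\hat h(z_0))^N=1$ for some $N$ and some $|z_0|<1$. Take a deterministic cycle of length $N$ in which one state pays $1$, and let $Q_0=0$. The entry of that state has the generating function
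\[
\frac{\hat h(z)}{(1-z)\big(1-(\gamma\hat h(z))^N\big)},
\]
which has a pole at $z_0$. This proves divergence.

(ii) For $k\ge10$, direct expansion gives
\begin{align*}
5(Q_k-Q_{k-2})={}&(Y_{k-1}-Y_{k-4})+(Y_{k-2}-Y_{k-4})+(Y_{k-6}-Y_{k-8})+(Y_{k-6}-Y_{k-9}),\\
5(Q_k-Q_{k-3})={}&(Y_{k-1}-Y_{k-4})+(Y_{k-2}-Y_{k-4})+(Y_{k-3}-Y_{k-5})\\
&+(Y_{k-5}-Y_{k-8})+(Y_{k-7}-Y_{k-9})+(Y_{k-7}-Y_{k-10}).
\end{align*}
Every difference on the right spans two or three steps. The spans add up to $10$ in the first identity and to $15$ in the second. Put $a_k:=\max_{i\in\{2,3\}}\|Q_k-Q_{k-i}\|/i$. Since $F$ is a $\gamma$-contraction, $a_k\le\gamma\max_{1\le j\le7}a_{k-j}$.

Thus $a_k$ decays geometrically, and so does $\|Q_k-Q_{k-1}\|\le5a_{k+2}$. The limit of $Q_k$ is a fixed point of $F$, because $\sum_jh_j=1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Step 1: the two actions must stay close.}
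Consider $\mathsf M(\lambda)$ with $\lambda=1/H$, in the notation of Appendix~\ref{app:two}. Here $V^*=1/(1-\gamma^2)\ge H/2$ and $q=2\gamma/H\in[1/H,2/H]$. By assumption, $\E|V_k-V^*|\le\varepsilon$ for $k\ge K$. In particular, the sequence $\E V_k$ is bounded.

Since $h$ is absolutely summable with sum one, convolution with $h$ changes the Ces\`aro means of a bounded sequence by $o(1)$. Averaging~\eqref{eq:mean} over $k<T$ therefore gives
\[
\frac\gamma{2T}\sum_{k<T}\E|\Delta_k|=\frac{1-\gamma^2}T\sum_{k<T}(\E V_k-V^*)+o(1)\le\frac{2\varepsilon}H+o(1).
\]
As $\gamma\ge1/2$, we conclude that
\begin{equation}\label{eq:smallgap}
\liminf_{k\to\infty}\E|\Delta_k|\le8\varepsilon/H.
\end{equation}

\emph{Step 2: the impulse response must be spread out.}
Let $N:=\lfloor H^3/(600\varepsilon)^2\rfloor$. The bound on $\varepsilon$ gives $N\ge H$, and hence $Nq\ge1$. Let $I$ be any set of $N$ consecutive positive integers, and put $m_I:=\sum_{j\in I}|h_j|$.

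A sum $X$ of $N$ independent copies of $\eta_0$ has $\E X^2=Nq$ and $\E X^4\le Nq+3(Nq)^2\le4(Nq)^2$. By H\"older's inequality,
\[
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\tfrac12\sqrt{Nq}.
\]
The function $a\mapsto\E|\sum_{j\in I}a_j\eta_j|$ is convex and invariant under permutations and sign changes. Averaging the vector $(|h_j|)_{j\in I}$ over permutations gives
\[
\E\Big|\sum_{j\in I}h_j\eta_j\Big|\ge\frac{m_I}N\E|X|\ge\frac{m_I}2\sqrt{\frac qN}.
\]

Let $k\ge K+\max I$. The sum $\sum_{j\in I}h_j\eta_{k-j}V_{k-j}$ is a difference of two values of the martingale $J$. By~\eqref{eq:mart}, its $L^1$ norm is at most $2\E|\Delta_k|$. Replacing each $V_{k-j}$ by $V^*$ changes that norm by at most $q\varepsilon m_I$, because $\eta_i$ is independent of $V_i$. Hence
\[
2\E|\Delta_k|\ge m_I\Big(\frac{V^*}2\sqrt{\frac qN}-q\varepsilon\Big)
\ge m_I\Big(\frac14\sqrt{\frac HN}-\frac{2\varepsilon}H\Big)
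\ge\frac{148\,\varepsilon}H\,m_I.
\]
Together with~\eqref{eq:smallgap}, this shows $m_I\le1/8$. Summing over consecutive windows, we obtain
\begin{equation}\label{eq:spread}
\sum_{j\ge1}|h_j|e^{-j/N}\le\frac18\sum_{i\ge0}e^{-i}\le\frac14.
\end{equation}

\emph{Step 3: a distant reward arrives late.}
Take a deterministic path of $\ell:=\lfloor H\rfloor$ zero-reward states that ends in an absorbing state with reward $1$. The two actions are identical at every state, so their entries coincide and the recursion is linear. At the first state $s$, the optimal value is $\gamma^\ell H\ge H/4$.

Write $h^{*i}$ for the $i$-fold convolution of $h$. Unrolling~\eqref{eq:conv} gives
\[
V_{Q_K}(s)=\sum_{i\ge\ell}\gamma^i\sum_{t\le K}\big(h^{*(i+1)}\big)_t.
\]
By~\eqref{eq:spread},
\[
|V_{Q_K}(s)|\le e^{K/N}\sum_{i\ge\ell}4^{-(i+1)}=\tfrac13e^{K/N}4^{-\ell}.
\]
Accuracy $\varepsilon$ requires the left side to be at least $H/4-\varepsilon\ge1/3$. Thus $K\ge N\ell\log4\ge N\ell$. Since $N\ge\frac12H^3/(600\varepsilon)^2$ and $\ell\ge H/2$, the theorem follows. \qed

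\end{document}
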